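# Exact controller synthesis for partially observed polynomial systems at generic initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a plant with affine inputs and polynomial dynamics can be controlled so that its output is zero for all inputs, when the controller observes only part of the behaviour. The semantics is local, by formal power series, and the initial state is known. A controller may be any Chen-Fliess series, even a divergent one or one of infinite Lie rank. Several controllers are allowed, provided that any two have comparable observations or both observe only external inputs.

We compute a semialgebraic set $R$ of initial states with two properties. From every state in $R$, polynomial controllers of computable size succeed. From every state outside the closure $\overline R$, no controllers succeed. Synthesis is therefore decidable, and finite memory suffices, outside the frontier $\overline R\setminus R$, which has smaller dimension than $R$. This covers model matching. It also covers input independence when the feedback controllers see the inputs that need not be rejected. A second theorem gives a similar description for analytic output-feedback compensators of arbitrary finite order, with an explicit bound on the order needed. For arbitrary given initial states, frontier included, making the output zero is undecidable.

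## I. Introduction

Clemente [1] has shown that equality, input independence, linearity and analyticity are decidable for systems with affine input and polynomial state dynamics (*polynomial systems*). His algorithms work on the generating series of these systems, which are the *shuffle-finite series* [2]. They analyse a system that has already been designed. One motivation given in [1] is decoupling, where the controller still has to be found.

We study this design problem for two specifications.

- **(S1) Matching.** Is there a controller making the closed loop equal to a given reference system? The basic case is the zero reference.
- **(S2) Decoupling.** Is there a controller making given outputs independent of given inputs?

If the size of a polynomial controller is fixed, these are questions about finitely many real unknowns. Under partial observation, however, it is unclear how much memory a controller needs, or whether finite memory is enough. A copy of the plant does not suffice (Remark 1).

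A *plant* has external inputs $v_a$ indexed by $\Sigma=\{a_0,\dots,a_m\}$, where $v_{a_0}=1$. It has controls $u=(u_1,\dots,u_r)$, a state $x$ of dimension $n$, observations $s_b$ indexed by an alphabet $\Gamma\supseteq\Sigma$, and a tuple of outputs $y$:

$$x'=\sum_{a\in\Sigma}v_a\,p_a(x,u),\qquad s_b=\sum_{a\in\Sigma}v_a\,h_{ab}(x,u),\qquad y=q(x,u). \tag{1}$$

Here $p_a,h_{ab},q$ are polynomial maps over $\mathbb Q$, and $s_a=v_a$ for $a\in\Sigma$. Thus an observation may be an input, a polynomial in the state, or the derivative of such a polynomial.

An *information pattern* assigns to each control $u_i$ the set $\Gamma_i\subseteq\Gamma$ of observations it may use. A *controller* for $u_i$ is a series $c_i\in\mathbb R\langle\!\langle\Gamma_i\rangle\!\rangle$, acting through its Fliess operator as $u_i=F_{c_i}(s)$. The controllers *win from* $x_0$ if the closed loop started at $x(0)=x_0$ has $y=0$ for all inputs. They may depend on $x_0$. A *polynomial controller* is a shuffle-finite one.

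The pattern is *admissible* if any two of the sets $\Gamma_i$ are comparable by inclusion or are both contained in $\Sigma$. A single controller with several outputs is always admissible, whatever it observes. So is a hierarchy of controllers, and so is any family of feedforward controllers.

### A. Contributions

**(C1)** Our main result is a synthesis algorithm together with a finite-memory theorem.

**Theorem 1.** *Given a plant and an admissible pattern, one can compute $N\in\mathbb N$ and a semialgebraic set $R\subseteq\mathbb R^n$ such that:*

1. *From every $x_0\in R$ there are winning polynomial controllers, each of dimension and degree at most $N$. If $x_0$ is algebraic, such controllers can be computed, with real algebraic coefficients.*
2. *If any controllers win from $x_0$, then $x_0$ lies in the Euclidean closure $\overline R$.*

The frontier $\overline R\setminus R$ is a computable semialgebraic set, of dimension less than $\dim R$ when $R\neq\emptyset$ [3, §2.8]. The undecided states are thus negligible even among the winning ones, which often form a thin subset of $\mathbb R^n$. Some questions are decided with no exception. Examples are whether a given open semialgebraic set contains a winning state, and whether almost every state is winning. We derive (S1) and (S2) in §V.

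**(C2)** A controller that observes the derivative of a measurement $z$ can implement static feedback in $z$. It can also form integrals such as $\int z_1z_2'$, which a classical compensator cannot do. We therefore treat the classical class separately. Fix a set $V\subseteq\Sigma$ of visible inputs with $a_0\in V$, and a measurement $z=\psi(x)$ given by $\ell$ polynomials over $\mathbb Q$. A *compensator* is a system

$$\eta'=\sum_{a\in V}v_a\,\beta_a(\eta,z),\qquad u=\alpha(\eta,z),\qquad \eta(0)=\eta_0, \tag{2}$$

where $\alpha,\beta_a$ are real analytic near $(\eta_0,\psi(x_0))$. Its *order* $\dim\eta$ is finite but arbitrary.

**Theorem 2.** *Given a plant, $V$ and $\psi$, one can compute a semialgebraic set $R\subseteq\mathbb R^n$ such that:*

1. *From every $x_0\in R$ there is a winning compensator of order $M:=n+r(1+\ell+|V|)^n$.*
2. *If a compensator of any order wins from $x_0$, then $x_0\in\overline R$.*

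**(C3)** Neither theorem can be made to decide all initial states.

**Theorem 3.** *It is undecidable whether one can win from a given rational initial state. This holds for arbitrary controllers, for polynomial controllers, and for compensators, even when all controls have the same observations.*

### B. Related works

Theorem 1 is a counterpart for polynomial systems of the Büchi–Landweber theorem [4], and of Reif's results on games with incomplete information [5]. One case behaves differently from the discrete theory. Two controllers reading independent inputs form an admissible pattern, whereas for temporal specifications this is the undecidable architecture of Pnueli and Rosner [6].

For linear plants, decoupling by measurement feedback is classical [7]. For nonlinear plants there are geometric conditions under regularity assumptions [8], results on matching by dynamic state feedback [9], and criteria for measurement feedback with a single output [10], [11]. We know of no earlier algorithm for general polynomial plants under partial observation that leaves the controller order unbounded. Much of the decoupling literature asks one compensator to work from all initial states. That is a different problem, which we do not treat.

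Several ingredients have earlier sources. Prescribing derivations freely on a transcendence basis is a standard device in the model theory of differential fields [12], [13]. Deriving decidability from a finite model property goes back to McKinsey [14]. The proof of Theorem 2 uses a conditioned invariant distribution in the sense of [8]. The equations behind Theorem 3 are adapted from Denef and Lipshitz [15].

## II. Preliminaries

### A. Formal series

Let $K$ be a real closed field. The series $f:\Sigma^*\to K$ form a commutative algebra $K\langle\!\langle\Sigma\rangle\!\rangle$ under shuffle. *All products of series below are shuffle products.* The left derivatives $(\delta_af)(w):=f(aw)$ are derivations of this algebra. For any family of operators $(\Delta_a)$ we put $\Delta_\varepsilon:=\mathrm{id}$ and $\Delta_{aw}:=\Delta_w\circ\Delta_a$.

For $A\subseteq\Sigma$, we identify $K\langle\!\langle A\rangle\!\rangle$ with the series supported on $A^*$. The support restriction $f\mapsto f|_{A^*}$ is an algebra homomorphism onto it.

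**Lemma 1.** *The algebra $K\langle\!\langle\Sigma\rangle\!\rangle$ is a domain. It has an ordering, extending that of $K$, in which $|f-f(\varepsilon)|<\rho$ for every series $f$ and every positive $\rho\in K$.*

*Proof.* The leading word of $f\ne0$ is the lexicographically largest among the shortest words of its support. Call $f$ positive if this word has a positive coefficient. Sums of positive series are positive.

Replacing one of two words by a larger word of the same length increases each of their interleavings. Hence the leading word of $fg$ is the largest interleaving of the leading words of $f$ and $g$. Its coefficient is a positive integer times the product of the two leading coefficients. So the algebra is an ordered domain. Finally, $\rho\pm(f-f(\varepsilon))$ has leading coefficient $\rho$. ∎

Let $\mathcal P$ be a commutative $K$-algebra with derivations $(\Delta_a)_{a\in\Sigma}$ and a homomorphism $O:\mathcal P\to K$. Define $[\![\pi]\!](w):=O(\Delta_w\pi)$. By the Leibniz rule, $[\![\cdot]\!]:\mathcal P\to K\langle\!\langle\Sigma\rangle\!\rangle$ is an algebra homomorphism, and $[\![\Delta_a\pi]\!]=\delta_a[\![\pi]\!]$.

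When $\mathcal P=K[Z_1,\dots,Z_N]$, this is a *shuffle automaton* of dimension $N$. Its degree is the largest degree of the $\Delta_aZ_j$. The series of the form $[\![Z_1]\!]$ are the shuffle-finite series. Over $\mathbb R$ they are the generating series of polynomial systems [1, Theorem 3].

### B. Closed loops

Signals are elements of $\mathbb R[\![t]\!]$. Put $F_\varepsilon(s):=1$, $F_{bw}(s):=\int s_bF_w(s)$ and $F_f:=\sum_wf(w)F_w$. We use three classical facts [16], also recalled in [1]:

- $F_{fg}=F_fF_g$.
- $F_f(s)'=\sum_bs_bF_{\delta_bf}(s)$.
- If $F_f(v)=0$ for all inputs $v$ with $v_{a_0}=1$, then $f=0$.

The closed loop has a unique solution for each input, because the Taylor coefficients of $x,u$ of a given order are determined by those of lower order.

Closed loops can be described algebraically over any $K$. Given $x_0\in K^n$ and $c_i\in K\langle\!\langle\Gamma_i\rangle\!\rangle$, take $\mathcal P:=K\langle\!\langle\Gamma\rangle\!\rangle[X_1,\dots,X_n]$. For $f\in K\langle\!\langle\Gamma\rangle\!\rangle$, set

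$$\Delta_aX:=p_a(X,c),\qquad \Delta_af:=\sum_{b\in\Gamma}h_{ab}(X,c)\,\delta_bf,\qquad OX:=x_0,\qquad Of:=f(\varepsilon). \tag{3}$$

Since $s_a=v_a$ for $a\in\Sigma$, we have $[\![f]\!]=f$ for $f\in K\langle\!\langle\Sigma\rangle\!\rangle$.

**Lemma 2.** *For $K=\mathbb R$, the controllers $c$ win from $x_0$ if and only if*

$$O(\Delta_w\,q(X,c))=0\qquad\text{for all }w\in\Sigma^*. \tag{4}$$

*Proof.* Fix an input $v$. For $\pi\in\mathcal P$, let $\hat\pi$ be the signal obtained by substituting $x$ for $X$ and $F_f(s)$ for each coefficient $f$. Then $\hat\pi(0)=O\pi$ and $\hat\pi'=\sum_av_a\widehat{\Delta_a\pi}$. The signals $F_{[\![\pi]\!]}(v)$ satisfy the same equations. By induction on the Taylor order, the two families coincide. Thus $y$ has generating series $[\![q(X,c)]\!]$. ∎

Over a general $K$ we take (4) as the definition of winning. Each equation in (4) is a computable polynomial equation over $\mathbb Q$ in $x_0$ and finitely many coefficients of the $c_i$.

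## III. From arbitrary series to shuffle-finite controllers

Throughout this section the pattern is admissible, and $c$ wins from $x_0$ over a real closed field $K$. We choose coordinates for everything the controllers could remember, and then freeze all but finitely many of them. The coordinates must respect the information pattern, so that freezing does not change what each controller may use.

Let $\Omega$ be the fraction field of $K\langle\!\langle\Sigma\rangle\!\rangle$, ordered by Lemma 1. The $\delta_a$ extend to derivations of $\Omega$. In this section we write $x:=[\![X]\!]$ and $u_i:=[\![c_i]\!]$. By (3) and (4),

$$\delta_ax=p_a(x,u),\qquad q(x,u)=0,\qquad \delta_a[\![f]\!]=\sum_bh_{ab}(x,u)\,[\![\delta_bf]\!]. \tag{5}$$

### A. A transcendence basis adapted to the pattern

Let $\mathcal A$ consist of the sets $\Gamma_i$, together with all subsets of those $\Gamma_i$ that lie in $\Sigma$. For $A\in\mathcal A$ define:

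- $L_A\subseteq\Omega$, the fraction field of $[\![K\langle\!\langle A\rangle\!\rangle]\!]$;
- $L_{<A}\subseteq L_A$, the field generated by $K$ and the $L_B$ with $B\in\mathcal A$ and $B\subsetneq A$;
- $\mathcal B_A\subseteq[\![K\langle\!\langle A\rangle\!\rangle]\!]$, a transcendence basis of $L_A$ over $L_{<A}$.

By induction, $L_A$ is algebraic over $K(\mathcal B_{\le A})$, where $\mathcal B_{\le A}:=\bigcup_{B\in\mathcal A,\,B\subseteq A}\mathcal B_B$. Let $L$ be the field generated by all the $L_A$.

**Lemma 3.** *The sets $\mathcal B_A$ are disjoint, and their union $\mathcal B$ is a transcendence basis of $L$ over $K$.*

*Proof.* List $\mathcal A$ by nondecreasing cardinality. It suffices to show that each $\mathcal B_A$ is algebraically independent over the field generated by $K$ and the earlier $L_B$.

If $A\not\subseteq\Sigma$, admissibility implies that every earlier $B$ is a proper subset of $A$. The claim then holds by the choice of $\mathcal B_A$.

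Suppose $A\subseteq\Sigma$. The members of $\mathcal A$ not contained in $\Sigma$ strictly contain $A$, so they come later. Every earlier $B$ therefore lies in $\Sigma$, and $A\cap B$ is a proper subset of $A$ belonging to $\mathcal A$. On series over these alphabets, $[\![\cdot]\!]$ is the identity.

Let $\mathcal Q$ be the $K$-algebra generated by the earlier $K\langle\!\langle B\rangle\!\rangle$. After clearing denominators, an algebraic relation reads

$$\sum_je_jf_j=0,$$

where the $e_j$ are distinct monomials in $\mathcal B_A$ and $f_j\in\mathcal Q$. We show that every $f_j$ is zero.

In the Lie algebra generated by the $\delta_a$, let $\mathfrak i$ be the ideal generated by those with $a\notin A$. Its elements are derivations that annihilate $K\langle\!\langle A\rangle\!\rangle$ and preserve $\mathcal Q$. Let $D$ be any composition of elements of $\mathfrak i$, possibly empty. Applying $D$ and then restricting to $A^*$ gives

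$$\sum_je_j\cdot(Df_j)|_{A^*}=0.$$

Restriction maps $K\langle\!\langle B\rangle\!\rangle$ into $K\langle\!\langle A\cap B\rangle\!\rangle$, and so it maps $\mathcal Q$ into $L_{<A}$. The $e_j$ are linearly independent over $L_{<A}$. Hence $(Df_j)|_{A^*}=0$, that is, $(\delta_wDf_j)(\varepsilon)=0$ for all $w\in A^*$.

The span of the operators $\delta_wD$ with $w\in A^*$ contains the identity. It is closed under left composition with $\delta_a$ for $a\in A$. It is also closed under left composition with any $E\in\mathfrak i$. This follows by induction on $|w|$, using $E\delta_a=\delta_aE+[E,\delta_a]$ and $[E,\delta_a]\in\mathfrak i$. The span therefore contains $\delta_w$ for every $w\in\Sigma^*$. So all coefficients of $f_j$ vanish. ∎

### B. Freezing

We use a standard fact about fields of characteristic zero. A $K$-derivation can be prescribed arbitrarily on a transcendence basis, and it extends uniquely to algebraic elements.

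**Lemma 4.** *There are $K$-derivations $(D_a)_{a\in\Sigma}$ of $L(x)$, finite tuples $\zeta^i$ in $L$ with first entry $u_i$, and polynomial maps $\beta^i_b$ over $K$, such that for all $a$ and $i$,*

$$D_ax=p_a(x,u),\qquad D_a\zeta^i=\sum_{b\in\Gamma_i}h_{ab}(x,u)\,\beta^i_b(\zeta^i). \tag{6}$$

*Proof.* Choose a subtuple $x_I$ of $x$ that is a transcendence basis of $L(x)$ over $L$. By Lemma 3, $\mathcal B\cup x_I$ is a transcendence basis of $L(x)$ over $K$. Choose a finite $T\subseteq\mathcal B$ such that $x$ is algebraic over $K(T,x_I)$.

Each $\tau\in T$ belongs to exactly one $\mathcal B_A$. Write $\tau=[\![f]\!]$ with $f\in K\langle\!\langle A\rangle\!\rangle$, and put $g_b(\tau):=[\![\delta_bf]\!]$. This element lies in $L_A$, and it is zero when $b\notin A$.

Define derivations $\partial_b$ of $L$ and $D_a$ of $L(x)$ by

$$\partial_b\tau:=g_b(\tau)\quad(\tau\in T),\qquad D_a\tau:=\delta_a\tau\quad(\tau\in T\cup x_I),$$

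with both equal to zero on $\mathcal B\setminus T$. The prescribed values of $D_a$ lie in $L(x)$ by (5).

The derivations $D_a$ and $\delta_a$ agree on $K(T,x_I)$, and hence on all elements algebraic over it. This gives the first equation of (6). Moreover,

$$D_a=\sum_bh_{ab}(x,u)\,\partial_b\qquad\text{on }L. \tag{7}$$

Indeed, the two sides agree on $T$ by (5), and both vanish on $\mathcal B\setminus T$.

Fix $i$, and put $A:=\Gamma_i$ and $T_i:=T\cap\mathcal B_{\le A}$. The finitely many elements $u_i$ and $g_b(\tau)$, for $\tau\in T_i$, lie in $L_A$. They therefore generate a finite extension $K_i$ of $K(T_i')$, for some finite $T_i'$ with $T_i\subseteq T_i'\subseteq\mathcal B_{\le A}$.

Each $\partial_b$ maps $T_i'$ into $K_i$, so it preserves $K_i$. If $b\notin A$, it annihilates $T_i'$, and so it annihilates $K_i$.

Take finitely many field generators $\zeta$ of $K_i$ over $K$, the first being $u_i$. Let $e\in K[\zeta]$ be a nonzero common denominator of all the $\partial_b\zeta$. Then $K[\zeta,1/e]$ is stable under every $\partial_b$. With $\zeta^i:=(\zeta,1/e)$, we can thus write $\partial_b\zeta^i=\beta_b^i(\zeta^i)$ for polynomial maps $\beta^i_b$. Now (7) gives the second equation of (6). ∎

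## IV. Decision problems

### A. The synthesis algorithm

We approximate the winning states from both sides.

Let $W_N$ be the set of $x_0$ for which some controllers satisfy (4) for all $|w|\le N$. By quantifier elimination, $W_N$ is a computable semialgebraic set. It contains every winning state.

Let $R_N$ be the set of $x_0$ from which there are winning polynomial controllers of dimension and degree at most $N$. These sets increase with $N$.

**Lemma 5.** *One can compute a first-order formula over $\mathbb Q$ that defines $R_N$ over every real closed field.*

*Proof.* Give controller $i$ the variables $Z^i=(Z^i_1,\dots,Z^i_N)$ and transitions $\beta^i_b$ of degree at most $N$, with indeterminate coefficients $\Lambda$. Put $U:=(Z^1_1,\dots,Z^r_1)$. On $\mathbb Q[X,Z,\Lambda]$ define

$$\Delta_aX:=p_a(X,U),\qquad \Delta_aZ^i:=\sum_{b\in\Gamma_i}h_{ab}(X,U)\,\beta^i_b(Z^i),\qquad\Delta_a\Lambda:=0. \tag{8}$$

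Fix values for $\Lambda$ and initial values for $X,Z$. Sending each $Z^i_j$ to the series it recognises turns (8) into (3). Hence the controllers win exactly when all the polynomials $\Delta_wq(X,U)$ vanish at these values.

As in the zeroness algorithm of [2], consider the ideals generated by these polynomials for $|w|\le j$. By Hilbert's basis theorem, two consecutive ideals eventually coincide, and Gröbner bases detect this. By the Leibniz rule the chain is constant from then on. The set $R_N$ is the projection of the zero set of the last ideal onto the $X$ coordinates. ∎

**Lemma 6.** *Let the pattern be admissible. If some controllers win from $x_0$ over a real closed field $K$, then $x_0$ lies in the closure of $R_N(K)$ for some $N$.*

*Proof.* Apply Lemma 4. Let $N$ bound the lengths of the $\zeta^i$ and the degrees of the $\beta^i_b$, and use these transitions in (8). By (6), the evaluation $X\mapsto x$, $Z^i\mapsto\zeta^i$ carries $\Delta_a$ to $D_a$. It therefore sends $\Delta_wq(X,U)$ to $D_w(q(x,u))=0$.

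Thus $x\in R_N(\Omega^{\mathrm{rc}})$, where $\Omega^{\mathrm{rc}}$ is the real closure of $\Omega$. Let $\rho\in K$ be positive. By Lemma 1, $\|x-x_0\|_\infty<\rho$. The statement "some point of $R_N$ is within distance $\rho$ of $x_0$" has parameters in $K$ and holds in $\Omega^{\mathrm{rc}}$. By Tarski's transfer principle it holds in $K$. Since $N$ does not depend on $\rho$, the lemma follows. ∎

*Proof of Theorem 1.* For $N=1,2,\dots$, use quantifier elimination to test whether

$$W_N\subseteq\overline{R_N}. \tag{9}$$

At the first success, return $N$ and $R:=R_N$.

Part 2 follows from (9). Part 1 holds by the definition of $R_N$. For algebraic $x_0$, the controllers are found by computing a real algebraic point of the zero set in Lemma 5 above $x_0$.

It remains to prove termination. Introduce constant symbols for the coordinates of $x_0$ and for all coefficients $c_i(w)$. Consider the first-order theory consisting of:

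- the axioms of real closed fields;
- all equations (4);
- the sentences $x_0\notin\overline{R_N}$, for all $N$.

If (9) fails for every $N$, then every finite part of this theory is satisfiable in $\mathbb R$. By compactness the theory has a model $K$. This contradicts Lemma 6. ∎

The proof also gives a form of finite determinacy. If the specification can be met from $x_0$ on all words of length at most $N$, then it can be met exactly from states arbitrarily close to $x_0$.

**Remark 1 (A copy of the plant is not enough).** Take states $\xi,\chi\in\mathbb R^k$ and controls $u,\bar u\in\mathbb R^k$. The controller observes the entries of three $k\times k$ input matrices $A,B,C$, while one scalar input $d$ is hidden. Consider

$$\xi'=A\xi+d\,e_1,\qquad \chi'=B\chi+C\xi+d\,u,\qquad y=\chi_1-\bar u\cdot\xi.$$

The controller $\Pi'=B\Pi-\Pi A+C$, $u=\Pi e_1$, $\bar u=\Pi^{\top}e_1$ gives $(\chi-\Pi\xi)'=B(\chi-\Pi\xi)$. With a suitable $\Pi(0)$, it wins from every state with $\xi\ne0$.

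Every winning controller needs at least $k^2$ states, although the plant has only $2k$. To see this, identify signals with their generating series, and suppose $\lambda\cdot\xi=0$ for series $\lambda_j$ over the observed letters. Applying $\delta_d$ gives $\lambda_1=0$. Applying $\delta_{A_{i1}}$ gives another such relation, whose first coefficient is $\lambda_i$. So $\lambda=0$.

Next, applying $\delta_{B_{1j}}$ to $y=0$ gives $\chi=\Pi\xi$, where row $j$ of $\Pi$ is $\delta_{B_{1j}}\bar u$. Applying $\delta_{C_{ij}}$ and using the independence just proved, we get $\delta_{C_{ij}}\Pi=e_ie_j^\top$. Thus $\Pi$ is a function of the controller state whose differential has rank $k^2$.

### B. Prescribed initial states

*Proof of Theorem 3.* It is undecidable whether a polynomial $P\in\mathbb Z[\gamma_1,\dots,\gamma_k]$ has a zero in $\mathbb N^k$ [17]. We give two reductions.

*Polynomial controllers and compensators.* Let $\Sigma=\Gamma=\Gamma_i=\{a_0\}$, and take controls $\mu_j,\gamma_j$ for $1\le j\le k$. The states obey $t'=1$, $\sigma_j'=\gamma_j$ and $\xi_j'=\mu_j$, starting from $t=\sigma_j=0$ and $\xi_j=1$. The outputs are

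$$\sigma_j-t\gamma_j,\qquad t^2\mu_j-(1+\gamma_jt)\,\xi_j+1,\qquad P(\gamma).$$

The first vanishes exactly when $\gamma_j$ is constant. The second then vanishes exactly when $\xi_j=\sum_ie_it^i$, with $e_0=1$ and $e_{i+1}=(i-\gamma_j)e_i$. This series is a polynomial if $\gamma_j\in\mathbb N$, and it diverges otherwise.

Here polynomial controllers and compensators produce only convergent signals, and they can produce all polynomials. So they can win if and only if $P$ has a zero in $\mathbb N^k$.

*Arbitrary controllers.* Assume $P(0)\neq0$, and let all controls observe $A:=\{a_1,\dots,a_k\}$. Write $\xi_j$ for the series $a_j$, and put $\theta_jf:=\xi_j\,\delta_{a_j}f$. Fix an order of the factors in each monomial of $P$. Consider the equation

$$P(\theta_1,\dots,\theta_k)\,f=\sum_{\nu\in\mathbb N^k}\xi^\nu,\qquad f\in\mathbb R\langle\!\langle A\rangle\!\rangle. \tag{10}$$

We encode (10) by a plant. Regard the monomials of $P$ as words $\omega$ over $\{1,\dots,k\}$, with coefficients $P_\omega$. Use states $\xi_j'=v_{a_j}$ and, for each suffix $\omega$ of a monomial, a state $\varphi_\omega'=\sum_jv_{a_j}u_{\omega,j}$. All states start at $0$, except that $\varphi_\varepsilon$ starts at $1/P(0)$. The outputs are

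$$\varphi_{j\omega}-\xi_ju_{\omega,j}\qquad\text{and}\qquad\prod_j(1-\xi_j)\sum_\omega P_\omega\varphi_\omega-1.$$

Winning controllers correspond exactly to solutions $f=\varphi_\varepsilon$ of (10).

If $P$ has no zero in $\mathbb N^k$, then $f=\sum_\nu\xi^\nu/P(\nu)$ is a solution.

Otherwise, let $\nu$ be a componentwise minimal zero. The $\theta_j$ preserve the number of occurrences of each letter, so we may restrict (10) to the finite-dimensional component of multidegree $\nu$. By Radford's theorem [18], this component has a basis of products $\xi^\kappa\pi$, where $\pi$ is a product of Lyndon words of length at least two. Here $\kappa\le\nu$, with equality only for $\xi^\nu$ itself.

The series $\theta_j(\xi^\kappa\pi)$ equals $\kappa_j\xi^\kappa\pi$ plus terms of higher degree in $\xi$. Thus $P(\theta)$ is triangular with diagonal entries $P(\kappa)$. It annihilates $\xi^\nu$, and it is invertible on the quotient by $\mathbb R\xi^\nu$. So $P(\theta)f=\xi^\nu$ would force $f\in\mathbb R\xi^\nu$, and then $P(\theta)f=0$. Hence (10) has no solution. ∎

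The first plant, with $P=2\gamma_1-1$, can be won by a divergent series but by no polynomial controller. So finite memory can also fail on the frontier.

## V. Formal synthesis of polynomial systems

### A. Matching

Given a reference polynomial system with the same external inputs, add its state to that of the plant and take the difference of the two outputs. Winning now means that the closed loop equals the reference.

**Corollary 1.** *For admissible patterns, Theorem 1 holds for (S1). Theorem 2 also holds for (S1). In both cases $R$ and its closure are taken in the space of joint initial states of the plant and the reference.*

### B. Input independence

Suppose each output $y_j$ is to be independent of the inputs in a set $J_j\subseteq\Sigma\setminus\{a_0\}$.

**Corollary 2.** *Assume that the pattern is admissible, and that every $\Gamma_i\not\subseteq\Sigma$ contains all the sets $\Sigma\setminus J_j$. Then Theorem 1 holds for (S2).*

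*Proof.* By [1, Lemma 6], $y_j$ is independent of $J_j$ if and only if its generating series is supported on $(\Sigma\setminus J_j)^*$. Add a control $\bar u_j$ that observes $\Sigma\setminus J_j$ and does not act on the plant. Replace the output $y_j$ by $y_j-\bar u_j$. The original controllers achieve (S2) exactly when they extend to winning controllers. The enlarged pattern is admissible. ∎

### C. Analytic compensators

For Theorem 2, we express winning by finitely many systems of partial differential equations. We use the following known result, which combines Rosenfeld–Gröbner elimination [19] with Riquier's convergence theorem for an orderly Riquier ranking; see [20].

**Theorem 4 ([19], [20]).** *From a finite system $E$ of polynomial partial differential equations over $\mathbb Q$, one can compute finitely many systems $E_i$, each consisting of finitely many equations and one inequation $H_i\ne0$, such that:*

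1. *In every differential field of characteristic zero, the solution set of $E$ is the union of those of the $E_i$.*
2. *Regard the unknowns and the derivatives occurring in $E_i$ as independent real variables. Every real solution of this algebraic system is attained at the origin by a real analytic solution of $E_i$.*

For $d+e\le n$, let $E_{d,e}$ be the following system. Its independent variables are $(\eta,\zeta,\xi)\in\mathbb R^M\times\mathbb R^d\times\mathbb R^e$. Its unknowns are vectors $X,U,B_a,\lambda_a$ and a matrix $C$, with $B_a=0$ for $a\notin V$:

$$\begin{aligned}
&\partial_\xi U=0,\qquad\partial_\xi B_a=0,\qquad\partial_\xi\psi(X)=0,\qquad C\cdot\partial_\zeta\psi(X)=I_d,\\
&p_a(X,U)=\partial_\eta X\cdot B_a+\partial_{(\zeta,\xi)}X\cdot\lambda_a\quad(a\in\Sigma),\qquad q(X,U)=0.
\end{aligned}\tag{11}$$

Informally, $\eta$ is what the compensator remembers, $\zeta$ is what the current measurement adds, and $\xi$ remains hidden. Let $\mathcal X$ be the set of values $X(0)$ of real analytic solution germs of the systems $E_{d,e}$.

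**Lemma 7.** *From every state in $\mathcal X$, a compensator of order $M$ wins.*

*Proof.* By (11), the map $(\eta,\zeta)\mapsto(\eta,\psi(X))$ is well defined and is an immersion. So there is an analytic germ $Z$ with $Z(\eta,\psi(X))=\zeta$. Put

$$\alpha(\eta,z):=U(\eta,Z(\eta,z)),\qquad\beta_a(\eta,z):=B_a(\eta,Z(\eta,z)),\qquad\eta_0:=0.$$

Given an input, solve $\eta'=\sum_av_aB_a$ and $(\zeta,\xi)'=\sum_av_a\lambda_a$ from the origin. By (11), $(X,\eta)$ along this solution is the trajectory of the closed loop. Its output is $q(X,U)=0$. ∎

The converse contains the bound on the order. Its proof is in the appendix.

**Lemma 8.** *If a compensator of any order wins from $x_0$, then $x_0\in\overline{\mathcal X}$.*

*Proof of Theorem 2.* Apply Theorem 4 to each $E_{d,e}$. Project the real solution sets of the resulting algebraic systems onto the $X$ coordinates, and let $R$ be the union. This set is computable and semialgebraic. By Theorem 4 we have $R\subseteq\mathcal X$, so Lemma 7 gives part 1.

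An analytic solution of $E_{d,e}$ is a solution in the field of meromorphic germs. It therefore solves some $E_i$, with $H_i$ not identically zero. At nearby points where $H_i\ne0$, the value of $X$ lies in $R$. Such points accumulate at the origin, so $\mathcal X\subseteq\overline R$. Lemma 8 now gives part 2. ∎

## VI. Future directions

The compactness argument in Theorem 1 gives no explicit bound on $N$ or on the running time. For compensators, Remark 1 gives a quadratic lower bound on the order, while Theorem 2 gives an exponential upper bound. We do not know whether order polynomial in the numbers of states, inputs, controls and measurements is always enough.

Our results are local in time and say nothing about stability. We have not treated linearity or analyticity as synthesis objectives, nor the bilinear immersion problem raised in [1].

## Appendix: Proof of Lemma 8

Put $\beta_a:=0$ for $a\notin V$. The closed loop has the vector fields

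$$G_a:=p_a(x,\alpha(\eta,\psi(x)))\cdot\partial_x+\beta_a(\eta,\psi(x))\cdot\partial_\eta.$$

By Nagano's theorem [21], there is a connected analytic submanifold $W$ through $(x_0,\eta_0)$ whose tangent spaces are spanned by the $G_a$ and their iterated brackets. We may take $W$ inside any given neighbourhood of that point.

The compensator wins, so all iterated $G_a$-derivatives of $q(x,\alpha)$ vanish at $(x_0,\eta_0)$. By analyticity, $q(x,\alpha)=0$ on $W$. It now suffices to find a point of $W$ whose $x$ component lies in $\mathcal X$.

**Step 1: a distribution depending on few functions.** Define tuples of analytic functions of $(\eta,z)$ by $\vartheta^0:=\alpha$ and

$$\vartheta^{j+1}:=\big(\vartheta^j,\ (\partial_{z_i}\vartheta^j)_{i\le\ell},\ ((\beta_a\cdot\partial_\eta)\vartheta^j)_{a\in V}\big).$$

The tuple $\vartheta^j$ has $r(1+\ell+|V|)^j$ entries. Let $\mathcal O_j$ be the ring of functions on $W$ that are polynomials in $x$ and $\vartheta^j(\eta,\psi(x))$.

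Call a vector field $Y$ on $W$ *vertical* if $Y\eta=0$. Say that it has *level $j$* if, in addition, $Yx\in\mathcal O_j^n$. By the chain rule, fields of level $j$ map $\mathcal O_j$ into $\mathcal O_{j+1}$, and so do the $G_a$.

Take spans over the fraction field of the analytic functions on $W$. Let $S_0$ be the span of the $G_a$ with $a\notin V$, and define

$$S_j^\circ:=\{Y\in S_j:Y\psi(x)=0\},\qquad S_{j+1}:=\operatorname{span}\Big(S_j\cup[S_j,S_j]\cup\bigcup_a[G_a,S_j^\circ]\Big).$$

We claim that $S_j$ and $S_j^\circ$ are spanned by fields of level $j$. This holds for $S_0$. It passes from $S_j$ to $S_j^\circ$ by solving linear equations with coefficients in the domain $\mathcal O_j$ and clearing denominators.

For $S_{j+1}$, the Leibniz rule lets us consider only brackets of spanning fields. Their $x$ components lie in $\mathcal O_{j+1}$. Brackets of vertical fields are vertical. For $Y\in S_j^\circ$ we also have

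$$[G_a,Y]\eta=-Y\big(\beta_a(\eta,\psi(x))\big)=0.$$

This proves the claim.

A vertical field is determined by $Yx$, so $\dim S_j\le n$. Hence $S:=S_n$ equals $S_{n+1}$. Thus $S$ and $S^\circ:=S_n^\circ$ are involutive, and $[G_a,S^\circ]\subseteq S$. Put $\vartheta:=\vartheta^n$, $e:=\dim S^\circ$ and $d:=\dim S-e$.

**Step 2: coordinates.** By Cramer's rule, there are $e$ state coordinates $x_I$ and a basis $Y_1,\dots,Y_e$ of $S^\circ$ dual to them such that

$$Y_ix=g_i(x,\vartheta)$$

for rational maps $g_i$. Move to a point of $W$ where the denominators do not vanish, where $S$ and $S^\circ$ are distributions of constant rank, and where $d\psi$ has rank $d$ on $S$. Such points are dense.

The Frobenius theorem gives a complete set $\bar\eta$ of first integrals of $S$, which extends to a complete set $(\bar\eta,\zeta)$ for $S^\circ$. Adding $\xi:=x_I$ and centring gives local coordinates on $W$. In them, $S$ is spanned by $\partial_\zeta,\partial_\xi$, and $\partial_{\xi_i}=Y_i$.

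Let $X$ and $U$ express $x$ and $\alpha$ in these coordinates, and write

$$G_a=B_a\cdot\partial_{\bar\eta}+\lambda_a\cdot\partial_{(\zeta,\xi)}.$$

For $a\notin V$ we have $G_a\in S$, so $B_a=0$. The inclusion $[G_a,S^\circ]\subseteq S$ gives $\partial_\xi B_a=0$. The functions $\psi(X)$, $U$ and $\vartheta$ do not depend on $\xi$. The matrix $\partial_\zeta\psi(X)$ has rank $d$, so it has an analytic left inverse $C$. Thus (11) holds with $\bar\eta$ in place of $\eta$. It remains to bound the number of these variables.

**Step 3: discarding memory.** The map

$$\Theta(\bar\eta,\zeta):=(X(\bar\eta,\zeta,0),\ \vartheta)$$

has $M$ components. The curve $\tau\mapsto X(\bar\eta,\zeta,\tau\xi)$ solves $dX/d\tau=\sum_i\xi_ig_i(X,\vartheta)$, with $\vartheta$ constant along it. Therefore

$$X=\Psi(\Theta(\bar\eta,\zeta),\xi) \tag{12}$$

for an analytic map $\Psi$.

Move the origin slightly in $(\bar\eta,\zeta)$ so that $\partial_{\bar\eta}\Theta$ has locally constant rank. This rank is at most $M$. Choose a subtuple $\hat\eta$ of $\bar\eta$ whose columns form a basis of the column space. Then there are analytic maps $\hat B_a(\bar\eta,\zeta)$, zero for $a\notin V$, with

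$$\partial_{\bar\eta}\Theta\cdot B_a=\partial_{\hat\eta}\Theta\cdot\hat B_a.$$

By (12) and the chain rule, $\partial_{\bar\eta}X\cdot B_a=\partial_{\hat\eta}X\cdot\hat B_a$ for all $\xi$.

Replace $B_a$ by $\hat B_a$, and set the remaining coordinates of $\bar\eta$ to zero. All equations (11) still hold, now with at most $M$ memory variables. Adding dummy variables gives a solution of $E_{d,e}$ whose value $X(0)$ is the $x$ component of a point of $W$. ∎
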